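# Concurrent Price Clocks in Trading Networks: Exponential Clearing Times and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-step tâtonnement in trading networks when all agents report their demand at once, a process whose convergence was left open by Finster, Goldberg, Lock and Tullii (2026a). We construct fully substitutable markets with $m$ trades in which every price starts zero or one step from a clearing price vector, yet the process reaches a competitive equilibrium only after $2^{\Omega(m)}$ rounds. For such starting prices and preferences, this is tight up to the constant in the exponent: the market clears within $8^m$ rounds or never. Deciding whether it ever clears is PSPACE-complete. Under the tie-breaking rule of Finster et al., both lower bounds hold for every step size $\varepsilon\le 1$, with a single homogeneous good, on 2-sparse networks of maximum degree four. For a particular constant step size they also hold without ties, even with one buyer and one seller.

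## 1 Introduction

The classical account of price formation has an auctioneer raise the prices of overdemanded goods and lower those of underdemanded goods. In the trading networks of Hatfield et al. (2013), each trade has one buyer and one seller, and the rule becomes very simple. A price rises by one step if only the buyer wants the trade, and falls by one step if only the seller does. We call this process the *concurrent clock*.

Finster et al. (2026a) analyze two processes in which agents act one at a time. Under full substitutability, their stochastic clock approaches equilibrium prices, and their offer dynamic terminates on 3-sparse networks when offers are bounded. In a footnote to their Section 4, they describe the concurrent clock and leave its convergence open. One might expect it to perform at least as well, since it hears from every agent in every round.

We determine how far their guarantees extend to this process when the step size is fixed. Approximate convergence of prices carries over. Exact convergence can fail, it can take exponentially long when it occurs, and telling the two cases apart is PSPACE-complete. This happens even on networks covered by their termination theorem for the offer dynamic.

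### 1.1 Contributions

Our first main result is an exponential lower bound (Theorem 1). We give fully substitutable markets with $m$ trades in which the concurrent clock clears, but only after $2^{\Omega(m)}$ rounds. Each agent has at most four trades and cares only about her net quantity of one good. The same markets work for every step size $\varepsilon\le1$ under the tie-breaking rule of Finster et al. Prices never stray more than one step from equilibrium, but for exponentially many rounds the trades that both parties accept forgo a constant fraction of the market value. Proposition 2 gives an upper bound of $8^m$ for all fully substitutable markets that start equally close and eventually clear.

Our second main result is that deciding whether the clock clears is PSPACE-complete, already for the same class of markets (Theorem 2). Unless P = PSPACE, no polynomial-time condition on the market and its initial prices characterizes convergence. Corollary 1 transfers both lower bounds, at one constant step size, to two-sided markets in which no agent is ever indifferent.

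The construction faces two obstacles. First, substitutability prevents the total deviation from clearing prices from growing, so price signals cannot be copied by amplification. We build a switch that reads one signal by using it to divert another. Second, these switches keep moving even when they have no input, whereas a market clears only when everything stops. We therefore couple the computation to a mirror image of itself, and the two copies shut each other down on acceptance.

### 1.2 Further Related Literature

The offer dynamic is due to Lock et al. (2025), who proved termination on 2-sparse networks. In a revision of their paper, Finster et al. (2026b) give last-iterate price guarantees for the stochastic clock and the offer dynamic. They also show that offers can cycle on a 4-sparse network with a persistent welfare loss. These results concern one agent acting at a time. We know of no earlier superpolynomial lower bound or hardness result for the concurrent clock.

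With divisible gross substitutes, tâtonnement converges in continuous time (Arrow et al., 1959), and a discrete version approximates equilibrium in polynomial time (Codenotti et al., 2005). With indivisible substitutes, ascending processes find equilibria (Kelso and Crawford, 1982; Gul and Stacchetti, 2000), and exact prices can be computed in polynomial time (Paes Leme and Wong, 2020). The impossibility theorem of Papadimitriou and Yannakakis (2010) for price adjustment concerns general economies.

Other simple iterations are known to simulate computation, including chip-firing (Goles and Margenstern, 1997) and online gradient descent (Chatziafratis et al., 2019). In contrast, the related diffusion process on finite graphs always ends in a cycle of length at most two (Long and Narayanan, 2019). We borrow switch gates and two-rail encoding from conservative logic (Fredkin and Toffoli, 1982). On a path, our token process is the traffic automaton known as rule 184, whose symmetry between particles and holes is standard. Our upper bound uses the link between order preservation and nonexpansiveness of Crandall and Tartar (1980).

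### 1.3 Organization

Section 2 defines the market and the clock, and Section 3 gives the positive results. Section 4 states the lower bounds and develops the construction. Proofs not given in the text are in Appendix A.

### 1.4 Notation

Bold letters denote vectors, and $\mathbf e^X$ is the indicator vector of a set $X$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. We write $\operatorname{dist}_2$ and $\operatorname{dist}_\infty$ for distance to a set in the respective norms.

## 2 The Trading Network Market

A market has a finite set $I$ of agents and a set $\Omega=\{\omega_1,\dots,\omega_m\}$ of trades. Each trade is an edge directed from its seller to its buyer, and $\Omega_i$ is the set of trades involving agent $i$. Put $\chi^i_\omega=1$ if $i$ is the buyer of $\omega$ and $\chi^i_\omega=-1$ if she is the seller. Agent $i$ has a valuation $v^i:2^{\Omega_i}\to\mathbb Z$ with $v^i(\emptyset)=0$. At prices $\mathbf p\in\mathbb R^\Omega$, she demands the bundles that maximize

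$$u^i(\Psi,\mathbf p)=v^i(\Psi)-\sum_{\omega\in\Psi}\chi^i_\omega p_\omega .$$

The *net purchase vector* of a bundle $\Psi$ has entry $\chi^i_\omega$ for $\omega\in\Psi$ and zero elsewhere.

An allocation $\Phi\subseteq\Omega$ has welfare $W(\Phi)=\sum_i v^i(\Phi\cap\Omega_i)$. The maximum welfare $W^*$ is the *market value*. A pair $(\mathbf p,\Phi)$ is a *competitive equilibrium* if every agent $i$ demands $\Phi\cap\Omega_i$ at $\mathbf p$. We write $P^*$ for the set of competitive equilibrium prices.

An agent is *fully substitutable* if raising some prices never lowers her net purchase of a trade whose price is unchanged, comparing prices at which her demand is unique. We use two standard properties (Murota, 2003; Hatfield et al., 2019).

**Fact 1.** *(a) A valuation that is an additive function plus a concave function of the net number of purchases is fully substitutable. (b) If a fully substitutable agent has unique demands at $\mathbf p\le\mathbf p'$, with net purchase vectors $\mathbf x$ and $\mathbf x'$, then $\sum_\omega x'_\omega\le\sum_\omega x_\omega$.*

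A network is *simple* if any two agents share at most one trade. It is *2-sparse* if every subgraph with at least two vertices has a cut of at most two edges.

### 2.1 The Concurrent Clock

We break ties as Finster et al. (2026a) do. Among her demanded bundles of maximum cardinality, agent $i$ reports the one whose increasing list of indices is lexicographically smallest. Let $\mathbf x^i(\mathbf p)$ be its net purchase vector.

**Definition 1.** The *concurrent clock* with step size $\varepsilon>0$ and initial prices $\mathbf p^0$ performs, in round $t=0,1,\dots$, the update

$$\mathbf p^{t+1}=\mathbf p^t+\varepsilon\,\mathbf z(\mathbf p^t),\qquad\text{where }\ \mathbf z(\mathbf p)=\sum_{i\in I}\mathbf x^i(\mathbf p).$$

Prices $\mathbf p$ are *clearing* if $\mathbf z(\mathbf p)=\mathbf 0$, and the clock *clears* if it reaches such prices. The *agreed allocation* $\Phi^t$ consists of the trades that both parties report at $\mathbf p^t$.

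## 3 Convergence Guarantees

The clock is subgradient descent on the sum of indirect utilities. A routine adaptation of the argument of Finster et al. therefore gives approximate convergence.

**Proposition 1.** *In a fully substitutable market, $\operatorname{dist}_2(\mathbf p^t,P^*)\le 2\varepsilon m^{3/2}$ for all $t\ge 2\sqrt m\,\operatorname{dist}_2(\mathbf p^0,P^*)/\varepsilon$.*

The next result bounds the time to clear exactly.

**Proposition 2.** *Let $\mathbf p^*$ be clearing prices of a fully substitutable market, and suppose that $\mathbf p^0-\mathbf p^*\in\varepsilon\mathbb Z^\Omega$. Then $\|\mathbf p^t-\mathbf p^*\|_1$ is nonincreasing in $t$. If $\mathbf p^0-\mathbf p^*\in\{-\varepsilon,0,\varepsilon\}^\Omega$, then the clock clears within $8^m$ rounds or never.*

Both proofs are in Appendix A.1.

## 4 The Limits of Concurrent Price Adjustment

Our examples have one homogeneous good, and each trade transfers one unit of it. Given a directed network, let $c_i$ be the out-degree of agent $i$ minus her in-degree. The *dealer market* on this network has valuations

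$$v^i(\Psi)=|c_i|-\Big|\,c_i+\sum_{\omega\in\Psi}\chi^i_\omega\Big|.$$

Thus agent $i$ has a target of $c_i$ net sales and loses one unit of value for each unit by which she misses it. These valuations are fully substitutable by Fact 1(a). Executing all trades meets every target, so

$$W^*=W(\Omega)=\sum_i|c_i|\le 2m.$$

Lemma 1 below shows that the zero price vector is clearing.

**Theorem 1.** *There is a constant $\gamma>0$ such that, for every sufficiently large $m$, some dealer market with $m$ trades and some set $X\subseteq\Omega$ have the following properties. The network is simple and 2-sparse, and has maximum degree four. For every $\varepsilon\in(0,1]$, the clock started at $\varepsilon\mathbf e^X$ clears. However, for all $t\le 2^{\gamma m}$,*

$$\mathbf p^t\notin P^*\qquad\text{and}\qquad W(\Phi^t)\le W^*-\gamma m .$$

**Theorem 2.** *Given a market with valuations listed as tables, a rational step size and rational initial prices, it is PSPACE-complete to decide whether the concurrent clock clears. For every fixed rational $\varepsilon\in(0,1]$, hardness holds for dealer markets on simple 2-sparse networks of maximum degree four, with initial prices in $\{0,\varepsilon\}^\Omega$.*

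### 4.1 Prices as Tokens

A *token network* is a directed graph with a strict priority order on its edges. Each edge is empty or holds one token. Suppose that at time $t$ a vertex has $a$ occupied in-edges and $b$ empty out-edges, and let $k=\min(a,b)$. In round $t$, the vertex moves the tokens from its $k$ occupied in-edges of highest priority to its $k$ empty out-edges of highest priority.

All vertices act simultaneously on the configuration at time $t$. In particular, an edge cannot be emptied and refilled in the same round. A configuration is *at rest* if no token moves.

**Lemma 1.** *Number the edges of a token network in increasing order of priority, and consider its dealer market with $\varepsilon\in(0,1]$. If $X^t$ is the set of occupied edges at time $t$ and $\mathbf p^0=\varepsilon\mathbf e^{X^0}$, then $\mathbf p^t=\varepsilon\mathbf e^{X^t}$ for all $t$. The allocation $\Phi^t$ consists of the edges that do not change state in round $t$. Moreover, the following are equivalent: $X^t$ is at rest; $\mathbf p^t$ is clearing; $\mathbf p^t\in P^*$.*

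*Proof.* Fix prices $\varepsilon\mathbf e^X$ and an agent $i$, with $a,b,k$ as above. Describe a bundle by the purchases $J$ and sales $K$ that it omits from $\Omega_i$. Let $j$ count the occupied edges in $J$, and let $l$ count the empty edges in $K$. The gain in utility over $\Omega_i$ is

$$g=\varepsilon j-\varepsilon(|K|-l)-\big||J|-|K|\big|.$$

Clearly $g\le\varepsilon j$. Since $\big||J|-|K|\big|\ge\varepsilon(|J|-|K|)$, we also have $g\le\varepsilon(j+l-|J|)\le\varepsilon l$. Hence $g\le\varepsilon\min(j,l)\le\varepsilon k$. This bound is attained, and we obtain:

> (∗) Omitting exactly $k$ occupied in-edges and $k$ empty out-edges is optimal. Every optimal bundle omits at least $k$ edges of each of these two kinds.

The tie-breaking rule therefore omits precisely the edges that vertex $i$ empties or fills. An occupied edge is always reported by its seller, so its price falls to $0$ exactly when its buyer omits it. An empty edge is always reported by its buyer, so its price rises to $\varepsilon$ exactly when its seller omits it. This proves the first two claims.

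If $X$ is at rest, all trades are agreed, so the prices are clearing. Clearing prices lie in $P^*$. Finally, the agents' maximum utilities sum to $W^*+\varepsilon\sum_i k_i$, where $k_i$ is the value of $k$ at agent $i$. At a competitive equilibrium they sum to the welfare of its allocation, which is at most $W^*$. So every $k_i$ is zero there. ∎

**Example 1.** On a directed triangle with one token, the prices rotate with period three and the clock never clears. Cycles are thus easy to produce. Our task is to produce long runs that end.

The lemma also shows that these markets are easy for other procedures. Suppose that we start in $\{0,\varepsilon\}^\Omega$ and perform only the price increases of Definition 1. Until the market clears, each round raises some price from $0$ to $\varepsilon$, so $m$ rounds suffice.

### 4.2 The Switch

The *switch* has seven vertices and the internal edges $12,23,34,45,56,64,67,72$, where $ij$ points from $i$ to $j$. A *control* edge $A$ and a *probe* edge $B$ enter vertex 1. The output edges $Y$, $A'$ and $N$ leave vertices 1, 2 and 3, respectively.

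```
          Y        A'       N
          ^        ^        ^
          |        |        |
 A, B --> 1 -----> 2 -----> 3 -----> 4 -----> 5
                   ^                 ^        |
                   |                 |        |
                   7 <-------------- 6 <------+
```

The priorities are $64\succ34\succ23\succ12\succ$ all other edges. A switch is *ready* if its occupied internal edges are exactly $34$, $56$ and $72$. We call these three tokens its *residents*.

**Lemma 2.** *Let a switch be ready at time $\tau$, and let $a,b\in\{0,1\}$. Suppose that $a$ tokens arrive on $A$ at time $\tau$, that $b$ tokens arrive on $B$ at time $\tau+1$, and that these edges carry no other tokens at times $\tau,\dots,\tau+3$. Unless $a=b=0$, suppose also that the output edges are empty at time $\tau$.*

*Then each arriving token leaves its input edge immediately, and the switch is ready at time $\tau+4$. Its only outputs in these four rounds are $a$ tokens on $A'$ at time $\tau+2$, $ab$ tokens on $Y$ at time $\tau+2$, and $(1-a)b$ tokens on $N$ at time $\tau+4$.*

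*Proof.* We verify the following table of token positions.

| Time | Residents | Control, if $a=1$ | Probe, if $b=1$, $a=1$ | Probe, if $b=1$, $a=0$ |
|---|---|---|---|---|
| $\tau$ | 34, 56, 72 | $A$ | | |
| $\tau+1$ | 23, 45, 64 | 12 | $B$ | $B$ |
| $\tau+2$ | 34, 56, 64 | $A'$ | $Y$ | 12 |
| $\tau+3$ | 34, 45, 67 | | | 23 |
| $\tau+4$ | 34, 56, 72 | | | $N$ |

In round $\tau$, every token finds the highest-priority edge ahead of it empty and takes it.

In round $\tau+1$, residents move $23\to34$ and $45\to56$, while the one on $64$ waits because $45$ is occupied. The control finds $23$ occupied and takes $A'$. The probe takes $Y$ if the control occupies $12$, and takes $12$ otherwise.

In round $\tau+2$, vertex 4 prefers $64$ to $34$ and moves that token to $45$. Vertex 6 finds $64$ occupied and moves $56\to67$. A probe on $12$ takes the empty edge $23$.

In round $\tau+3$, residents move $45\to56$ and $67\to72$, while the one on $34$ waits. A probe on $23$ finds $34$ occupied and takes $N$. ∎

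The control thus passes through unchanged and decides which way the probe leaves.

### 4.3 Computing and Coming to Rest

Consider a circuit of NAND gates with $n$ inputs, in which $n$ distinct gates are designated as outputs. Its *variables* are its inputs and gates, and its *size* $S$ is their number. We call it *$d$-local* if its depth is at most $d$ and each variable feeds at most $d$ gates.

Feeding the outputs back to the inputs turns an initial state $\mathbf y^0\in\{0,1\}^n$ into a sequence $\mathbf y^0,\mathbf y^1,\dots$. The first bit is the *flag*. We consider only runs in which the flag stays at 1 once it equals 1. Let $q$ be the first index at which it equals 1, with $q=\infty$ if there is none.

**Proposition 3.** *Fix $d$. From a $d$-local circuit of size $S$ and such an initial state, one can construct in polynomial time a token network with $O(S)$ edges and an initial configuration such that:*

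1. *the network is simple and 2-sparse, and has maximum degree four;*
2. *it comes to rest if and only if $q<\infty$;*
3. *in every round $t<q$, at least $S$ vertices have exactly one incident edge that changes state.*

*Proof sketch.* (Appendix A.2 gives the full proof.) We wire switches into a network $H$ that evaluates the circuit repeatedly. A large reserve of tokens circulates in $H$ and is expelled once the flag is raised. We also place a top-priority drain on every directed cycle of $H$. The drains start full, so they do not affect the computation.

We then add a copy of this network with all edges reversed and with occupied and empty edges exchanged. Its empty edges perform the same computation. When $H$ expels its reserve, the copy absorbs equally many tokens, and we arrange for it to take them from the drains of $H$. The drains open and circulation in $H$ stops. By symmetry, the tokens expelled by $H$ stop the copy. ∎

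*Proof of Theorems 1 and 2.* Fix a deterministic Turing machine working on $s$ tape cells. We may assume that on acceptance it moves to the first cell and stays there in a special state, and that on rejection it idles. Encode each cell, including the machine's state if the head is there, by a constant number of bits. Let the flag indicate that the first cell holds the special state. The next content of a cell depends only on that cell and its neighbors. So one step is computed by a $d$-local circuit of size $s\le S=O(s)$, where $d$ depends only on the machine.

For Theorem 1, take a machine that counts in binary through all $2^s$ values and then accepts, so that $2^s\le q<\infty$. Proposition 3 gives a network with at most $Cs$ edges for a constant $C$. Choose $s=\lfloor m/C\rfloor$, and add isolated empty edges until there are $m$ edges. These extra edges never change state. By Lemma 1, the clock clears, but $\mathbf p^t\notin P^*$ for $t<q$. Each vertex in part 3 of the proposition misses its target by one unit in $\Phi^t$. Hence $W^*-W(\Phi^t)\ge s$ for $t<q$, and $\gamma=1/(2C)$ works for large $m$.

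For hardness in Theorem 2, take a linear-space machine that decides a PSPACE-complete language; one exists by padding. By Proposition 3 and Lemma 1, it accepts its input exactly when the clock clears.

For membership, let $V$ be the largest difference between two values of any one agent. A price above $V$ cannot rise, since the buyer rejects the trade, and a price below $-V$ cannot fall. Prices therefore stay in $\mathbf p^0+\varepsilon\mathbb Z^\Omega$, with absolute value at most $\max(\|\mathbf p^0\|_\infty,V+\varepsilon)$. In polynomial space, we can simulate the clock for as many rounds as there are such vectors. ∎

### 4.4 Two-Sided Markets without Ties

Exponential clearing times and hardness require neither intermediaries nor indifference.

**Corollary 1.** *Let the step size be 20 and let all prices start at 100. Consider fully substitutable markets in which every agent has a unique demanded bundle in every round. In each of the following classes, there are such markets that clear only after $2^{\Omega(m)}$ rounds, and deciding whether the clock clears is PSPACE-hard:*

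1. *every agent only buys or only sells, has at most four trades, and has values bounded by an absolute constant;*
2. *there is one buyer and one seller, and each valuation is given as a sum of tables over disjoint groups of at most four trades.*

The proof is in Appendix A.2. All utilities on these runs are integers, so the runs survive any perturbation of the bundle values by less than $1/2$.

## 5 Conclusion

With fully substitutable agents and a fixed step, the concurrent clock brings prices close to equilibrium. This guarantee cannot be strengthened to exact clearing, or even to clearing in subexponential time whenever clearing occurs. Our lower bounds concern worst-case markets and a fixed step size. We leave open whether they extend to assignment markets or to tree networks.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** Let $L(\mathbf p)=\sum_i\max_\Psi u^i(\Psi,\mathbf p)$. This function is convex and has subgradient $-\mathbf z(\mathbf p)$ at $\mathbf p$, with $\|\mathbf z(\mathbf p)\|_2^2\le m$. In a fully substitutable market, $P^*=\arg\min L$ and

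$$L(\mathbf p)-\min L\ge\operatorname{dist}_\infty(\mathbf p,P^*)$$

(Finster et al., 2026b, inequality (4) with $\alpha=1$). Writing $D_t=\operatorname{dist}_2(\mathbf p^t,P^*)$, we obtain

$$D_{t+1}^2\le D_t^2-2\varepsilon\big(L(\mathbf p^t)-\min L\big)+\varepsilon^2m\le D_t^2-2\varepsilon D_t/\sqrt m+\varepsilon^2m .$$

If $D_t\ge\varepsilon m^{3/2}$, this gives $D_{t+1}\le D_t-\varepsilon/(2\sqrt m)$. Otherwise, $D_{t+1}\le D_t+\varepsilon\sqrt m\le2\varepsilon m^{3/2}$. So $D_t$ is at most $2\varepsilon m^{3/2}$ by the stated time and remains so. ∎

**Proof of Proposition 2.** Fix an agent $i$ and restrict vectors to $\Omega_i$. Her reported bundle maximizes $\sum_{\omega_j\in\Psi}(1+2^{-j})$ among her demanded bundles. It is therefore her unique demand after each price $p_{\omega_j}$ is reduced by $\eta\chi^i_{\omega_j}(1+2^{-j})$, for all small $\eta>0$. Applying the same shift to two price vectors shows that full substitutability and Fact 1(b) hold for the reports $\mathbf x^i$ at all prices.

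Put $F(\mathbf p)=\mathbf p+\varepsilon\mathbf x^i(\mathbf p)$, and let $\mathbf p\le\mathbf p'$ lie in the lattice $\mathbf p^*+\varepsilon\mathbb Z^{\Omega_i}$. If $p_\omega=p'_\omega$, then $F_\omega(\mathbf p)\le F_\omega(\mathbf p')$ by substitutability. If $p'_\omega\ge p_\omega+\varepsilon$, the same holds because $x^i_\omega$ takes only two adjacent values. Thus $F$ preserves order. For every lattice point $\mathbf p$, this and Fact 1(b) give

$$\|F(\mathbf p)-F(\mathbf p^*)\|_1\le\sum_{\omega\in\Omega_i}\big(F_\omega(\mathbf p\vee\mathbf p^*)-F_\omega(\mathbf p\wedge\mathbf p^*)\big)\le\sum_{\omega\in\Omega_i}|p_\omega-p^*_\omega|.\tag{1}$$

Now let $\delta_\omega=(p^t_\omega-p^*_\omega)/\varepsilon$. Let $\alpha_\omega$ and $\beta_\omega$ denote $x^i_\omega(\mathbf p^t)-x^i_\omega(\mathbf p^*)$ for the buyer and the seller of $\omega$, respectively. At $\mathbf p^*$, both parties report $\omega$ or neither does. Hence $\alpha_\omega\beta_\omega\le0$ and $z_\omega(\mathbf p^t)=\alpha_\omega+\beta_\omega$. Convexity of the absolute value then yields

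$$|\delta_\omega+\alpha_\omega+\beta_\omega|+|\delta_\omega|\le|\delta_\omega+\alpha_\omega|+|\delta_\omega+\beta_\omega| .$$

Sum over $\omega$ and group the right side by agent. By (1), it is at most $2\sum_\omega|\delta_\omega|$. This proves $\|\mathbf p^{t+1}-\mathbf p^*\|_1\le\|\mathbf p^t-\mathbf p^*\|_1$.

Under the second hypothesis, $(\mathbf p^t-\mathbf p^*)/\varepsilon$ is always an integer vector of $\ell_1$-norm at most $m$. There are at most $2^m\binom{2m}{m}\le8^m$ such vectors, and a run that clears cannot repeat a vector beforehand. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 3.** The construction has a parameter $M$, the size of the reserve, which we fix in Step 3.

*Step 1: Evaluating the circuit.* A *merge* is a vertex with two in-edges and one out-edge. A *device* is a switch or a merge. We represent each variable $u$ by two *rails*, $u$ and $\bar u$. In each evaluation, one token travels on rail $u$ if the variable is 1 and on rail $\bar u$ otherwise. A rail that controls a switch enters at $A$ and continues from $A'$.

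A gate $g=\operatorname{NAND}(u,v)$ uses two switches, one merge and one *free token*. The free token is the probe of the first switch, which is controlled by rail $u$. Output $Y$ of that switch is the probe of the second, which is controlled by rail $v$. Output $Y$ of the second switch is rail $\bar g$, and the two $N$ outputs are merged into rail $g$. The free token thus reaches $\bar g$ exactly when $u=v=1$.

After all gates, we merge the two rails of every variable that is not an output. This recovers $S-n$ tokens, one for each gate. A fixed bijection assigns them to the gates as the free tokens of the next evaluation. The rails of the outputs become the rails of the inputs for that evaluation.

At the start of each evaluation, the flag's rail controls one additional *exit switch*. Its output $N$ leads back to its own probe input, along the *reserve line*. Its output $Y$ is the *exit edge*.

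*Step 2: Timing.* Each gate shares an input with at most $2d$ others. So the gates of each depth can be divided into $2d+1$ batches in which no two gates share an input. Order the batches by depth, and give each three consecutive layers, for its first switches, second switches and merges. Put the exit switch in an initial layer and the recovering merges in a final layer. Every rail visits the switches it controls in layer order. There are $h\le3d(2d+1)+2$ layers, numbered from $0$. Let $\lambda=8h$.

In evaluation $r$, a device in layer $j$ has base time $\tau=r\lambda+8j$. Its inputs are due at $\tau$, except that probes are due at $\tau+1$. A merge emits at $\tau+1$, and a switch emits at the times in Lemma 2.

Connect each output other than the exit edge to the input it serves by a *line*. This is a directed path with new inner vertices that begins with the output edge and ends with the input edge. If the token is emitted at time $t$ and due at time $t'$, the line has $t'-t+1$ edges. For connections to the next evaluation, $t'$ refers to evaluation $r+1$. For the reserve line, it refers to evaluation $r+M$. Every line has at least five edges. The reserve line has $M\lambda-2$ edges, and every other line has at most $2\lambda$. Let $H$ consist of these devices and lines.

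At time 0, make all switches ready. Place the input tokens and free tokens of evaluation 0, and one reserve token for each of the evaluations $0,\dots,M-1$. A token due at time $t'$ is placed $t'$ edges before the last edge of its line. This position exists, because it is where the token would be had it been emitted at a negative time in an earlier evaluation. Apart from the reserve, $H$ holds $Q$ tokens, where $S+3\le Q=O(S)$.

Suppose that every token entering the exit edge leaves it in the next round. Then all tokens keep to this schedule, by induction on time. Indeed, tokens on a common line are at least $\lambda$ edges apart. Each device takes its inputs immediately, by Lemma 2 or because a merge receives at most one token per evaluation. So no token on a line is ever blocked. Each switch is ready at all multiples of four, by Lemma 2, applied with $a=b=0$ between evaluations.

Consequently, evaluation $r$ has input $\mathbf y^r$. If $q=\infty$, no token enters the exit edge. Otherwise, put $t_0=q\lambda+2$. The $M$ reserve tokens enter the exit edge at times

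$$t_0,\quad t_0+\lambda,\quad\dots,\quad t_0+(M-1)\lambda.\tag{2}$$

*Step 3: Drains and the mirror.* Call vertex 5 of each switch and the second inner vertex of each line a *tap*. A directed cycle of $H$ either traverses a line or lies inside a switch, so it contains a tap.

Attach a binary tree $T$ whose leaves are the taps and whose other vertices are new. Direct its edges towards its root $\rho$, and subdivide each edge once. The edges of $T$ leaving the taps are the *drains*. The number $|T|$ of edges of $T$ is $O(S)$. Neither $|T|$ nor $Q$ depends on $M$, so we may set

$$M=|T|+Q+1.$$

Let $H^\dagger\cup T^\dagger$ be a disjoint copy of $H\cup T$ with all edges reversed, and let $o$ be vertex 1 of the exit switch. Add a directed path $E$ from $o$ to $\rho^\dagger$, beginning with the exit edge. Add a directed path $E^\dagger$ from $\rho$ to $o^\dagger$. Both paths have $M\lambda$ edges and new inner vertices. The two halves are then connected by the routes

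$$H\to E\to T^\dagger\to H^\dagger\qquad\text{and}\qquad H\to T\to E^\dagger\to H^\dagger .$$

The map $\dagger$ extends to an edge-reversing involution of the whole network, which pairs the $j$-th edge of $E$ with the $j$-th last edge of $E^\dagger$.

Order the pairs $\{\omega,\omega^\dagger\}$ with the drains first, followed by the switch edges of types $64,34,23,12$ in that order, and then the rest. Break all remaining ties arbitrarily, keeping the two edges of each pair consecutive. These two edges have no common endpoint, so $\dagger$ preserves the priority order at each vertex.

Initially, $T$ and $E^\dagger$ are full, while $T^\dagger$ and $E$ are empty. An edge of $H^\dagger$ is occupied exactly when its partner in $H$ is empty. The token rule is invariant under reversing all edges and exchanging occupied with empty. Therefore, at all times,

$$\omega\text{ is occupied}\iff\omega^\dagger\text{ is empty}.\tag{3}$$

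*Step 4: The computation is undisturbed.* Tokens can reach $T^\dagger$ only through $E$. Until one does, $T$ is full by (3), and the drains have no effect on $H$. If $q=\infty$, no token ever enters $E$. The residents then move forever, and the network never comes to rest.

If $q<\infty$, the first token enters $E$ at time $t_0$. It reaches the last edge of $E$ at time $t_0+M\lambda-1$. Until then, $T$ is full and the tokens on $E$ advance freely. So the schedule (2) is completed, and at least $M$ tokens leave $H$ through $E$. By (3), at least $M$ tokens leave the last edge of $E^\dagger$.

*Step 5: The network comes to rest if $q<\infty$.* When a vertex moves several tokens, match the emptied edges to the filled edges arbitrarily. Every token then follows a directed walk. The edges of $T$, $T^\dagger$, $E$ and $E^\dagger$ lie on no directed cycle, so each token uses each of them at most once. Hence none of these edges changes state after some time $t_1$.

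We claim that all drains are empty from then on. Suppose that one is occupied. On the path from that drain through $\rho$ to $o^\dagger$, every inner vertex has exactly one out-edge. Since no token moves on this path, all its edges are occupied. In particular, $E^\dagger$ holds $M\lambda$ tokens.

However, no edge enters $H$, and at least $M$ of its $Q+M$ tokens have left through $E$. So at most $Q$ tokens have entered $T$. By Step 4, the number of tokens in $T\cup E^\dagger$ is therefore at most

$$|T|+M\lambda+Q-M=M\lambda-1,$$

a contradiction.

After time $t_1$, no tap can have an occupied in-edge, since it would then fill its drain, which is empty and has top priority. The taps meet every directed cycle of $H$, so each token in $H$ makes only finitely many further moves. By (3), $H^\dagger$ also changes only finitely often. The network thus comes to rest, which completes part 2.

*Step 6: Parts 3 and 1.* In a round $t<q$, no reserve token has left $H$. At most one is inside the exit switch, and at most one is on the first edge of the reserve line. Each of the others moves off an edge whose tail is an inner vertex of that line. At this tail, the in-edge stays empty because successive tokens pass $\lambda$ rounds apart, and the drain, if there is one, stays full. So exactly one incident edge changes state. These tails are distinct, and there are at least $M-2\ge S$ of them. This proves part 3.

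The network has $O(S+M\lambda)=O(S)$ edges and can be built in polynomial time. It is simple, and its maximum degree is four, attained at vertices 1 and 2 of the switches.

For 2-sparsity, it suffices to show that every subgraph has a vertex of degree at most two. Two vertices of degree at least three are adjacent only if both belong to $\{1,\dots,6\}$ in the same switch or mirrored switch. These six vertices induce a triangle with a path attached, which has no subgraph of minimum degree three. This proves part 1. ∎

**Proof of Corollary 1.** Start from a network and configuration used for Theorem 1 or 2. We apply four transformations, each of which preserves the clearing time.

First, make the network bipartite. Replace each vertex $i$ by $(i,0)$ and $(i,1)$, and each edge $i\to j$ by $(i,0)\to(j,1)$ and $(i,1)\to(j,0)$. Copy the tokens and the priority order at each vertex. By induction, both copies of an edge always have the state of the original.

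Second, remove ties. Let $r^i_\omega\in\{1,2,3,4\}$ be the rank of $\omega$ among the edges at $i$, with rank 1 for the highest priority. Replace the dealer valuation by

$$\hat v^i(\Psi)=20\,v^i(\Psi)+\sum_{\omega\in\Psi}r^i_\omega .$$

At prices $20\,\mathbf e^X$, utility equals 20 times the dealer utility at $\mathbf e^X$, plus a bonus between 0 and 10. Dealer utilities at $\mathbf e^X$ are integers, so a demanded bundle maximizes the dealer utility and, subject to that, the bonus. By (∗) with $\varepsilon=1$, this bundle is unique and omits exactly the edges prescribed by the token rule. Thus the clock with step size 20, started at $\mathbf p^0=20\,\mathbf e^{X^0}$, follows the tokens.

Third, make the market two-sided. Let $R$ be the set of trades sold by agents on side 1, and let $R_i=R\cap\Omega_i$. Reverse these trades, and give agent $i$ the valuation

$$\tilde v^i(\Psi)=\hat v^i(\Psi\,\triangle\,R_i)-\hat v^i(R_i),$$

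where $\triangle$ denotes symmetric difference. The new net purchase vector of $\Psi$ equals the old one of $\Psi\,\triangle\,R_i$, plus $\mathbf e^{R_i}$ on side 1 and minus $\mathbf e^{R_i}$ on side 0. At given prices, the utilities of corresponding bundles therefore differ by a constant, and $\mathbf z$ is unchanged. Now side 0 only sells and side 1 only buys.

Fourth, add $\sum_{\omega\in\Psi}\chi^i_\omega(100-p^0_\omega)$ to each valuation, using the new directions. This translates the whole price path so that every price starts at 100.

Each resulting valuation is an additive function plus a concave function of the net number of purchases. It is integral and bounded by a constant, and it is fully substitutable by Fact 1(a). This proves part 1.

For part 2, merge all agents on each side and add their valuations. The merged demand problem separates over disjoint groups of trades. Full substitutability, uniqueness of demand and the price path are therefore all preserved. ∎
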